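# Value convexity by nested intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Stachurski (2021) proved geometric convergence of value iteration, Bellman's principle of optimality and existence of optimal policies for bounded, monotone dynamic programs. Besides the usual compactness, continuity and measurability conditions, they require value convexity and a uniformly strict upper bound for maximization, and the mirror conditions for minimization. We give a short proof of their theorem that invokes no fixed point theorem. Its only estimate comes from applying an iterate of the operator to the hypothesis.

*Keywords:* Dynamic programming; Recursive preferences; Monotone convex operators

## 1. Introduction

Recursive preferences, such as those of Epstein and Zin (1989) and Ju and Miao (2012), lead to Bellman operators that need not be contractions. Ren and Stachurski (2021, Theorem 3) showed that the classical optimality results survive when a monotone operator is convex on an order interval and moves its top uniformly downward. Their proof delegates the analytic work to a fixed point theorem of Du (1990).

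This note proves their result directly. Suppose that a monotone convex operator $S$ maps $[w_1,w_2]$ into its lower portion $[w_1,\lambda w_2+(1-\lambda)w_1]$, where $\lambda<1$. The iterate $S^n$ is also monotone and convex, so it preserves this configuration. Hence each interval $[S^nw_1,S^nw_2]$ lies in the lower portion of its predecessor, and the intervals shrink geometrically to a point.

The closest earlier argument is the standard proof of Du's theorem (see Zhang (2013), Theorem 2.1.2).[^1] That proof translates the problem to a concave operator on $[0,w]$ and introduces the ratios $t_n=\sup\{t: S^n0\geqslant tS^nw\}$. It then derives a recursion for $t_n$ and converts the result into a norm bound. Jaśkiewicz and Nowak (2026) use a related scalar recursion for CES aggregators. A second route, taken for recursive utility by Marinacci and Montrucchio (2010), seeks a contraction in the metric of Thompson (1963). Our proof needs no ratios, auxiliary metric or contraction principle. The abstract theories of Sargent and Stachurski (2025) and Peng et al. (2026) do not replace this step, since they assume that the policy operators have unique fixed points.

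Several ingredients are borrowed. Bracketing by two orbits and the rate $\lambda$ are found in Du's work. The passage from fixed points to optimal policies is the classical verification argument (Denardo, 1967), which Ren and Stachurski also use. Closure of monotone convex maps under composition is well known, and Sargent and Stachurski (2022, Section 5.1.4.2) use its concave form to apply Du's theorem to an iterate. The simplification here is that this closure property yields the convergence estimate itself.

## 2. General results

### 2.1. Preliminaries

For a metric space $\mathsf X$, write $b\mathsf X$ and $bc\mathsf X$ for the bounded Borel and the bounded continuous real functions on $\mathsf X$. Both are complete under the supremum norm $\|\cdot\|$. Inequalities between functions are pointwise, and $[f,g]$ consists of the functions between $f$ and $g$ in the space under discussion.

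A self-map $S$ of such an interval is *monotone* if it preserves $\leqslant$, and *convex* if $S(tv+(1-t)v')\leqslant tSv+(1-t)Sv'$ for all $v,v'$ and $t\in[0,1]$. If $F$ and $S$ have both properties, then so does $FS$, because
$$
FS(tv+(1-t)v')\leqslant F(tSv+(1-t)Sv')\leqslant tFSv+(1-t)FSv'.
$$

**Lemma 1.** *Let $S$ be a monotone convex self-map of a nonempty interval $I=[w_1,w_2]$ in $b\mathsf X$ or $bc\mathsf X$. If $Sw_2\leqslant\lambda w_2+(1-\lambda)w_1$ for some $\lambda\in(0,1)$, then $S$ has a unique fixed point $\bar v$ in $I$, and*
$$
|S^nv-\bar v|\leqslant\lambda^n(w_2-w_1)\qquad(v\in I,\ n\geqslant0).\tag{1}
$$

**Proof.** Put $\ell_n=S^nw_1$ and $u_n=S^nw_2$. By hypothesis,
$$
w_1\leqslant Sw_1\leqslant Sw_2\leqslant\lambda w_2+(1-\lambda)w_1.\tag{2}
$$
Applying the monotone convex map $S^n$ to (2) gives
$$
\ell_n\leqslant\ell_{n+1}\leqslant u_{n+1}\leqslant\lambda u_n+(1-\lambda)\ell_n.\tag{3}
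$$
Thus the closed intervals $I_n=[\ell_n,u_n]$ are nested, and $u_{n+1}-\ell_{n+1}\leqslant\lambda(u_n-\ell_n)$.

By completeness, these intervals have exactly one common point $\bar v$. Monotonicity gives $SI_n\subset I_{n+1}$, so $S\bar v$ is also a common point and must equal $\bar v$. For any $v\in I$, both $S^nv$ and $\bar v$ lie in $I_n$. This proves (1), and hence uniqueness. ∎

### 2.2. A dynamic decision problem

We use the framework of Ren and Stachurski (2021). States and actions lie in metric spaces $\mathsf X$ and $\mathsf A$. The set of actions allowed at $x$ is $\Gamma(x)$, and $\mathbb G$ is the graph of $\Gamma$. Given $w_1\leqslant w_2$ in $bc\mathsf X$, let $\mathcal V$ and $\mathcal C$ denote the interval $[w_1,w_2]$ in $b\mathsf X$ and in $bc\mathsf X$, respectively. An aggregator $H\colon\mathbb G\times\mathcal V\to\mathbb R$ is given. The following conditions are in force throughout.

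- **(A1)** $\Gamma$ is continuous and has nonempty compact values.
- **(A2)** $H(\cdot,\cdot,v)$ is Borel for $v\in\mathcal V$ and continuous for $v\in\mathcal C$.
- **(A3)** $H(x,a,\cdot)$ is monotone for each $(x,a)\in\mathbb G$.
- **(A4)** $w_1(x)\leqslant H(x,a,w_1)$ and $H(x,a,w_2)\leqslant w_2(x)$ on $\mathbb G$.

By (A3) and (A4), $H(x,a,v)$ always lies between $w_1(x)$ and $w_2(x)$. We also impose one of two shape conditions.

**Assumption 2.1** (*Convex program*). There is an $\varepsilon>0$ such that, for every $(x,a)\in\mathbb G$, the map $H(x,a,\cdot)$ is convex and $H(x,a,w_2)\leqslant w_2(x)-\varepsilon$.

**Assumption 2.2** (*Concave program*). There is an $\varepsilon>0$ such that, for every $(x,a)\in\mathbb G$, the map $H(x,a,\cdot)$ is concave and $H(x,a,w_1)\geqslant w_1(x)+\varepsilon$.

In either case, fix $\lambda\in(0,1)$ with $(1-\lambda)\|w_2-w_1\|\leqslant\varepsilon$. Under Assumption 2.1 we then have
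$$
H(x,a,w_2)\leqslant\lambda w_2(x)+(1-\lambda)w_1(x)\quad\text{on }\mathbb G.\tag{4}
$$

The *reflected program* has aggregator $\hat H(x,a,v)=-H(x,a,-v)$ on $[-w_2,-w_1]$. Reflection preserves (A1)–(A4) and interchanges Assumptions 2.1 and 2.2, with the same $\varepsilon$ and $\lambda$.

### 2.3. Policies

A *policy* is a Borel map $\sigma\colon\mathsf X\to\mathsf A$ with $\sigma(x)\in\Gamma(x)$ for all $x$, and $\Sigma$ is the set of policies. Each policy defines a self-map of $\mathcal V$ by $T_\sigma v(x)=H(x,\sigma(x),v)$.[^2]

**Proposition 2.** *Under Assumption 2.1 or 2.2, each $T_\sigma$ has a unique fixed point $v_\sigma$ in $\mathcal V$, and $T_\sigma^nv\to v_\sigma$ uniformly for every $v\in\mathcal V$.*

**Proof.** Under Assumption 2.1, $T_\sigma$ is monotone and convex, so Lemma 1 applies by (4). Reflection gives the other case. ∎

### 2.4. Maximization

The *value function* is $v^*=\sup_{\sigma\in\Sigma}v_\sigma$, and $\sigma$ is *optimal* if $v_\sigma=v^*$. For $v\in\mathcal C$, the *Bellman operator* is
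$$
Tv(x)=\max_{a\in\Gamma(x)}H(x,a,v).
$$
The *Bellman equation* is $Tv=v$, and $\sigma$ is *$v$-greedy* if $T_\sigma v=Tv$.

Like the original proof, ours needs continuity of the maximum and a measurable maximizer. These are the only results we quote.

- *Maximum theorem* (Berge; see Aliprantis and Border (2006), Theorem 17.31). Under (A1), if $f\colon\mathbb G\to\mathbb R$ is continuous, then $x\mapsto\max_{a\in\Gamma(x)}f(x,a)$ is continuous, and the correspondence of maximizers is upper hemicontinuous with nonempty compact values.
- *Selection theorem* (Jayne and Rogers (1982), Theorem 2; see also their 1985 paper, Section 1). An upper hemicontinuous correspondence with nonempty values between metric spaces has a Borel selection.

Taking $f=H(\cdot,\cdot,v)$ shows that $T$ maps $\mathcal C$ into itself and that every $v\in\mathcal C$ has a greedy policy. Both facts concern one-period optimization, and are needed even when $H$ does not depend on $v$.

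### 2.5. Minimization

For minimization, replace sup and max by inf and min in these definitions. Minimizing $H$ is the same as maximizing $\hat H$, since
$$
\hat T_\sigma(-v)=-T_\sigma v\qquad\text{and}\qquad\hat T(-v)=-Tv.
$$
Fixed points and value functions change sign, optimal policies are unchanged, and $v$-greedy policies become $(-v)$-greedy.

### 2.6. Main result

The following is Theorem 3 of Ren and Stachurski (2021). Part (a) is their geometric stability statement, with explicit constants.

**Theorem 3.** *Let (A1)–(A4) hold, together with Assumption 2.1 for maximization or Assumption 2.2 for minimization. Then:*

*(a) $T$ has a unique fixed point $\bar v$ in $\mathcal C$, and $\|T^nv-\bar v\|\leqslant\lambda^n\|w_2-w_1\|$ for all $v\in\mathcal C$ and $n\geqslant0$.*

*(b) The value function $v^*$ belongs to $\mathcal C$ and is the only solution of the Bellman equation in $\mathcal C$.*

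*(c) A policy is optimal if and only if it is $v^*$-greedy, and an optimal policy exists.*

**Proof.** By Section 2.5, it suffices to treat maximization. Pointwise maxima preserve monotonicity, convexity and the bound (4). Hence Lemma 1 applies to $T$ on $\mathcal C$ and gives (a).

For any policy $\sigma$ we have $T_\sigma\bar v\leqslant T\bar v=\bar v$. Iterating and using Proposition 2 yields $v_\sigma=\lim_nT_\sigma^n\bar v\leqslant\bar v$. Since $v_\sigma$ is the only fixed point of $T_\sigma$,
$$
v_\sigma=\bar v\iff T_\sigma\bar v=\bar v\iff\sigma\text{ is $\bar v$-greedy}.\tag{5}
$$
A $\bar v$-greedy policy exists, so the upper bound $\bar v$ is attained and $v^*=\bar v$. Now (b) follows from (a), and (c) from (5). ∎

The bound in (a) cannot be improved in general. With one state, one action and $H(x,a,v)=\lambda v$ on $[0,1]$, it is an equality at $v=1$.

## 3. Applications

The proof of Theorem 3 is complete. Its key step allows any monotone convex map to be applied to (2), and not only a power of $S$. We record two consequences.

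### 3.1. Nonstationary policies

Let Assumption 2.1 hold. Given a sequence $\pi=(\sigma_1,\sigma_2,\dots)$ in $\Sigma$, put $F_n=T_{\sigma_1}\cdots T_{\sigma_n}$, with $F_0$ the identity. Applying $F_n$ to (2) with $S=T_{\sigma_{n+1}}$ gives (3) for $\ell_n=F_nw_1$ and $u_n=F_nw_2$. The intervals $[F_nw_1,F_nw_2]$ are therefore nested, and
$$
F_nw_2-F_nw_1\leqslant\lambda^n(w_2-w_1).\tag{6}
$$
Hence the lifetime value $v_\pi=\lim_nF_nv$ exists as a uniform limit and does not depend on $v\in\mathcal V$. In the maximization problem $T_\sigma v^*\leqslant v^*$ for all $\sigma$, so $F_nv^*\leqslant v^*$ and $v_\pi\leqslant v^*$. Thus no sequence of Markov policies improves on an optimal stationary one, as Ren and Stachurski (2021, footnote 4) remark.

### 3.2. Reversing the direction of optimization

A minimum of convex maps need not be convex, but (6) makes up for this. For related results on maximization with concave operators, see Bloise and Vailakis (2018) and Peng and Stachurski (2025, Theorem 5.1).

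**Corollary 4.** *Under (A1)–(A4), conclusions (a)–(c) of Theorem 3 also hold for minimization under Assumption 2.1 and for maximization under Assumption 2.2.*

**Proof.** By reflection, it suffices to treat the first case. The minimizing operator $T$ is a monotone self-map of $\mathcal C$, so the intervals $[T^nw_1,T^nw_2]$ are nested. Fix $n$ and choose $\sigma_k$ greedy for $T^{n-k}w_1$, for $k=1,\dots,n$. Then $T^nw_1=F_nw_1$. Also $T^nw_2\leqslant F_nw_2$, because $T\leqslant T_\sigma$ on $\mathcal C$ and each $T_\sigma$ is monotone. By (6),
$$
T^nw_2-T^nw_1\leqslant\lambda^n(w_2-w_1).
$$
The second paragraph of the proof of Lemma 1 does not use convexity, and gives (a). For every policy, $T_\sigma\bar v\geqslant\bar v$, so $v_\sigma\geqslant\bar v$ by Proposition 2. The equivalences (5) and the existence of a greedy policy now give (b) and (c). ∎

## 4. Conclusion

In a convex program, the one-step inequalities (2) are preserved by every iterate of the operator. This fact gives existence and uniqueness of the fixed points, together with a geometric rate, and the usual verification argument then gives optimality. We have treated only the bounded setting of the original theorem.

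[^1]: The outline of that proof is given from memory and has not been rechecked against the texts of Du and Zhang.

[^2]: Measurability of $T_\sigma v$ is part of the framework of Ren and Stachurski (2021, Section 2.3), and is needed to state their theorem. It follows from (A2) by composition with $x\mapsto(x,\sigma(x))$, where $\mathbb G$ carries the product of the Borel $\sigma$-algebras. This is the Borel $\sigma$-algebra of $\mathbb G$ whenever $\mathsf X$ or $\mathsf A$ is separable. We make no other use of the measurability clause in (A2).
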